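\documentclass[aps,pre,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\Section}[1]{\emph{#1}. --}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sT}{\sigma_{\mathrm{T}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Minimal Thermodynamic Cost of Local Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A neuron pays for what it learns with the entropy produced by its synapses.
  Goldt and Seifert showed that the ratio of the two, the learning efficiency,
  obeys $\eta\le1$. Here, we determine the optimal trade-off between
  information, entropy production and time for their class of algorithms in a
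  large perceptron with random samples. It implies $\eta\le(2/\pi)\,t/(t+2)$
  whenever an extensive amount of information is learnt in a time $t$. A Hebbian
  protocol attains the entire trade-off, at every $t$ for a noiseless readout
  and as $t\to\infty$ for a thermal one. The loss is due to locality: non-local
  rules come arbitrarily close to $\eta=1$.
\end{abstract}

\maketitle

\Section{Introduction} Memories are written into synapses, which are small, noisy
and blind to most of what happens in the network around them. Stochastic
thermodynamics~\cite{seifert,parrondo} assigns a cost to this writing. For a
perceptron with Langevin weights, Goldt and Seifert~\cite{gs} showed that the
information in the predicted labels is at most the entropy produced by the
weights. Their inequality holds for batch and online algorithms without feedback,
and it remains the benchmark for physical learning machines~\cite{tkachenko}. One
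weight learning one label can saturate it. In large networks, however, they found
that Hebbian learning stays below the bound, which leaves open whether a better
algorithm could close the gap.

Later work refined the cost side of such inequalities. Housekeeping heat can be
subtracted when a rule is learnt from a teacher~\cite{gs2}, and the steady-state
efficiency of jump processes is limited by their activity~\cite{su}. There are
speed limits for training~\cite{seroussi} and for acquiring Fisher
information~\cite{kobayashi}. Optimal transport~\cite{bb,aurell,nakazato} gives
the least dissipation of a measurement in finite
time~\cite{nagase,demons,final}. On the retrieval side, signal-to-noise analyses
favour Hebbian rules within restricted families, such as additive
rules~\cite{dayan} or functions of the Hebbian sum~\cite{sompolinsky}. These
results do not tell us how much of the information paid for by arbitrary local
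synapses can appear at the output. Here we answer this question in the
thermodynamic limit.

\Section{Learning task and model} We use the model of Ref.~\cite{gs}, with
$k_{\mathrm B}=T=1$. A neuron with $N$ weights learns the labels $\sT^\mu=\pm1$
of $P$ samples with components $\xi^\mu_n=\pm1$. All labels and components are
independent and unbiased. The $n$-th synapse sees only the column
$\xi_n=(\xi^1_n,\dots,\xi^P_n)$ of the sample matrix $\xi$. The weights start
from independent standard normal values and obey
\begin{equation}
  \label{eq:langevin}
  \dot w_n=-w_n+f_n(w_n,\xi_n,Y,t)+\zeta_n(t),
\end{equation}
with Gaussian noise,
$\langle\zeta_n(t)\zeta_m(t')\rangle=2\delta_{nm}\delta(t-t')$. The teaching
signal $Y$ consists of all the labels and of any further randomness shared by the
synapses, such as the order in which the samples are presented. It is independent
of $\xi$, of the initial weights and of the noise.

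A \emph{local rule} is a choice of the forces $f_n$ and of the law of $Y$, made
before $\xi$ is drawn. This includes all the batch and online algorithms of
Ref.~\cite{gs}. The forces may differ between synapses, depend on $N$ and $P$,
and be arbitrarily nonlinear. We assume only the usual regularity needed for the
entropy balance of a Fokker--Planck equation.

As in Ref.~\cite{gs}, the output relaxes infinitely fast compared with the
weights. We can then write the predicted labels as
\begin{equation}
  \label{eq:readout}
  \sigma^\mu=\sgn(\mathcal A^\mu+\Lambda^\mu),\qquad
  \mathcal A^\mu\equiv\frac1{\sqrt N}\sum_nw_n\xi_n^\mu ,
\end{equation}
where the vector $\Lambda$ is independent of everything else. Logistic variables
$\Lambda^\mu$ give the \emph{thermal readout} of Ref.~\cite{gs},
$p(\sigma^\mu|w)\propto e^{\sigma^\mu\mathcal A^\mu/2}$, and $\Lambda=0$ gives
the \emph{noiseless readout}. Our bound holds for any law of $\Lambda$.

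\Section{Efficiency of learning} For fixed samples $\xi$, the information per
sample and the cost per weight at time $t>0$ are
\begin{align}
  \cI&\equiv\frac1P\sum_{\mu=1}^PI(\sT^\mu:\sigma^\mu),\\
  \cC&\equiv\frac1N\sum_{n=1}^N\left[\Delta S(w_n)+\Delta Q_n\right].
\end{align}
Here $\Delta S(w_n)$ is the change in Shannon entropy of the marginal law of
$w_n$, and $\Delta Q_n$ is the mean heat it has released. The main result of
Ref.~\cite{gs} reads
\begin{equation}
  \label{eq:gs}
  \eta\equiv\frac{P\,\cI}{N\,\cC}\le1 .
\end{equation}

The cost consists of a part that is stored and a part that is dissipated. The
finite-time second law~\cite{aurell,nakazato} gives
\begin{equation}
  \label{eq:split}
  \cC\ge\cJ+\cD/t,\qquad \cJ\equiv\frac1N\sum_nI(w_n:Y),
\end{equation}
where $\cD$ is the squared Wasserstein distance between the initial law of a
weight and its final law given $Y$, averaged over $n$ and $Y$. Our task is to
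find how large $\cJ$ and $\cD$ must be for a given $\cI$.

\Section{Toy model} Two scalar problems suggest the answer. First, let a single
weight acquire a squared correlation $q$ with a standard normal signal $Y$. By
the Gaussian rate-distortion bound~\cite{cover}, it must store at least
\begin{equation}
  \ell(q)\equiv-\tfrac12\ln(1-q).
\end{equation}
If its final law given $Y$ is normal with mean $\nu\sqrt q\,Y$ and standard
deviation $\nu\sqrt{1-q}$, then $\cD=q+(\nu-\sqrt{1-q})^2$. The best amplitude
$\nu$ thus leads to the cost $\ell(q)+q/t$. Gaussian optimisations of this kind
are treated in Refs.~\cite{demons,final}.

Second, let a label be read off as $\sgn(\sqrt z\,\sT+Z)$ with $Z$ standard
normal. The information retrieved is
\begin{equation}
  \label{eq:g}
  g(z)\equiv\ln2-h\big(\Phi(\sqrt z)\big)\le z/\pi ,
\end{equation}
where $h$ is the binary entropy and $\Phi$ the normal distribution function. The
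ratio of the slopes of $g$ and $\ell$ at the origin is $2/\pi$, the familiar loss
of a one-bit receiver~\cite{singh}.

These examples prove nothing about a network. Weights need not be Gaussian, a few
of them may dominate the activation, and $Y$ can correlate all of them. Even for
a scalar channel, the factor $2/\pi$ can be avoided with biased inputs and a
shifted threshold~\cite{koch}.

\Section{Many samples, many weights} Nevertheless, no local rule can improve on
the toy model. Let $q_t(c)\in[0,1)$ be the unique solution of
\begin{equation}
  \label{eq:q}
  -\tfrac12\ln(1-q)+q/t=c ,
\end{equation}
and let $N,P\to\infty$ with $P/N\to\alpha\in(0,\infty)$. We prove in the
Supplemental Material that every local rule obeys
\begin{equation}
  \label{eq:main}
  \boxed{\;\cI\le g\!\left(\frac{q_t(\cC)}{\alpha}\right)+o(1).\;}
\end{equation}
This is our main result. Like~\eqref{eq:gs}, it compares information and cost for
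the same fixed samples. The remainder is a non-negative function of $\xi$ whose
mean tends to zero, uniformly over all local rules, all times $t>0$ and all
readout noises. Since $g$ and $q_t$ are concave and increasing,
\eqref{eq:main} also holds for the sample averages of $\cI$ and $\cC$.

Using $g(z)\le z/\pi$ and $\ell(q)\ge q/2$, we obtain
\begin{multline}
  \label{eq:linear}
  \sum_{\mu=1}^PI(\sT^\mu:\sigma^\mu)\\
  \le\frac2\pi\,\frac t{t+2}\sum_{n=1}^N\left[\Delta S(w_n)+\Delta Q_n\right]+o(N).
\end{multline}
A local rule that learns an extensive amount of information therefore misses the
bound~\eqref{eq:gs} by at least $36\%$, however slowly it is driven.

The gap widens as more is learnt. Since $q_t(c)\le1-e^{-2c}$, the total
information is at most $(N/\pi)(1-e^{-2\cC})+o(N)$. The classical Hebbian
capacity of $1/\pi$ nats per synapse~\cite{nadal} is thus a ceiling for all local
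rules, and approaching it has a diverging cost. By Fano's inequality, predicting
a fraction $\Phi(z)>1/2$ of the labels correctly at a fixed time $t$ requires, in
the limit,
\begin{equation}
  \cC\ge-\tfrac12\ln(1-\alpha z^2)+\alpha z^2/t ,
\end{equation}
and is impossible for $\alpha z^2>1$. For $\alpha=1/2$ and $90\%$ accuracy, the
right-hand side is about $0.86+0.82/t$, whereas~\eqref{eq:gs} requires only
$0.18$.

\Section{Optimal protocol} The bound~\eqref{eq:main} cannot be improved. Fix
$q\in(0,1)$ and $\nu>0$. Use a harmonic trap to change the mean and the standard
deviation of each weight at constant speed, until they reach
\begin{equation}
  \label{eq:hebb}
  \bar w_n=\nu\sqrt{\frac qP}\sum_\mu\sT^\mu\xi^\mu_n
  \quad\text{and}\quad\kappa=\nu\sqrt{1-q}
\end{equation}
at time $t$. This is a local batch rule. For all $\xi$, its cost obeys
\begin{equation}
  \label{eq:hebbcost}
  \cC\le\ell(q)+\frac{q+(\nu-\sqrt{1-q})^2}{t}.
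\end{equation}
With the noiseless readout and $\nu=\sqrt{1-q}$, we find $\cI\to g(q/\alpha)$.
Hence~\eqref{eq:main} is attained for every load, time and cost. With the thermal
readout and $\nu=t^{1/4}$, it is attained for every load and cost when
$t\to\infty$ after $N\to\infty$. Letting $q\to0$ shows that the constant
in~\eqref{eq:linear} is optimal in both cases.

\Section{Non-local rules} Now let each force depend on the whole matrix $\xi$.
For every $\alpha>0$ and $\eta_0<1$, we construct such a rule, a time $t$ and a
constant $c>0$ for which the thermal readout gives
\begin{equation}
  \label{eq:nonlocal}
  \cC\le c\ \text{ for all }\xi,\qquad P\,\E_\xi\cI\ge\eta_0Nc
\end{equation}
for all large $N$. This is our second result. For any one matrix $\xi$, these
forces have the form~\eqref{eq:langevin}, so~\eqref{eq:gs} applies to them. The
constant in~\eqref{eq:gs} is therefore optimal if the forces may be tailored to
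the samples. It drops to $2/\pi$ once the rule has to be fixed in advance.

\Section{Conclusion and perspectives} We have replaced the bound $\eta\le1$ by a
sharp relation between information, cost and time for local learning of random
samples in large perceptrons. The result is asymptotic, and it has to be, because
a single weight can reach $\eta=1$~\cite{gs}.

Several questions remain. We have not determined the size of the remainder
in~\eqref{eq:main}. For the thermal readout at finite $t$ the bound holds, but we
do not claim that it is attained. Finally, feedback from the output, which is
excluded here as in Ref.~\cite{gs}, gives a synapse indirect access to the other
columns of $\xi$. It would be interesting to know how much feedback is needed to
exceed $2/\pi$ once its own cost is counted.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

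\section*{Supplemental Material}

Section~\ref{s:thermo} contains the thermodynamic input. We derive the main
inequality~\eqref{eq:main} in section~\ref{s:main}, show that it is attained in
section~\ref{s:hebb}, and construct the non-local rule in
section~\ref{s:nonlocal}. The symbol $\E$ averages over all randomness, including
$\xi$, unless a condition is shown. Entropies and mutual informations are taken
at fixed $\xi$ unless stated otherwise. Standard facts of information theory can
be found in Ref.~\cite{cover}.

\section{Stochastic thermodynamics of a local rule}
\label{s:thermo}

Given $(\xi,Y)$, the weights are independent diffusions. Let $p_n(w,t)$ be the
conditional density of $w_n$. It depends on $\xi$ only through $\xi_n$, and its
current is $j_n=(-w+f_n-\partial_w)p_n$. The conditional entropy change and the
conditional heat add up to~\cite{seifert}
\begin{equation}
  \label{s:ep}
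  \Sigma_n(\xi_n,Y)=\int_0^t\!dt'\!\int\!dw\,\frac{j_n^2}{p_n}
  \ge\frac1t\,W_2^2\big(p_n(\cdot,0),p_n(\cdot,t)\big).
\end{equation}
Here $W_2^2$ is the least mean squared distance over all couplings of two laws,
and the inequality is the Benamou--Brenier bound~\cite{bb,aurell}. We average
over $Y$ and use $S(w_n)=S(w_n|Y)+I(w_n:Y)$, where the last term vanishes
initially. This gives
\begin{equation}
  \label{s:balance}
  \Delta S(w_n)+\Delta Q_n=I(w_n:Y)+\E[\Sigma_n|\xi],
\end{equation}
and hence~\eqref{eq:split}. Apart from this inequality, section~\ref{s:main} uses
only one property of the dynamics: given $Y$, the pairs $(\xi_n,w_n)$ at time $t$
are independent, with $\xi_n$ uniform and $w_n\ne0$ almost surely.

We will also need a protocol that saturates~\eqref{s:ep}. For a target mean
$\bar w_n$ and standard deviation $\kappa>0$, put $M(t')=\bar w_nt'/t$ and
$k(t')=1+(\kappa-1)t'/t$, and choose
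\begin{equation}
  \label{s:protocol}
  f_n=w+\dot M+\big(\dot k/k-1/k^2\big)(w-M).
\end{equation}
The Fokker--Planck equation is solved by the normal density with mean $M$ and
variance $k^2$, for which $j_n/p_n=\dot M+(\dot k/k)(w-M)$. Therefore
\begin{equation}
  \label{s:gausscost}
  \Sigma_n=\big[\bar w_n^2+(\kappa-1)^2\big]/t .
\end{equation}

\section{Derivation of inequality~(\ref{eq:main}) of the main text}
\label{s:main}

We will construct a number $\bar q$ such that, up to small errors,
$\cI\le g(\bar q/\alpha)$, $\cJ\ge\ell(\bar q)$ and $\cD\ge\bar q$. To do so, we
rescale the weights and condition on a few features of $Y$. Each activation then
splits into a signal, a Gaussian noise, and a threshold that carries almost no
information about the labels.

\subsection{Conventions and tools}

Consider an arbitrary sequence of rules, times and readout noises, indexed by
$N$. Proving~\eqref{eq:main} for every such sequence proves its uniformity. We
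fix a large constant $K$, which is sent to infinity at the very end. Constants in
$O(\cdot)$ may depend on $K$ and $\alpha$. A random variable is \emph{negligible}
if its mean absolute value tends to zero. We write $X\lesssim X'$ if the positive
part $(X-X')_+$ is negligible.

\emph{Changing labels.} If one of two binary variables $\sT,\sigma$ is altered
with probability $p$, then $S(\sT|\sigma)$ changes by at most $h(p)$, by the
chain rule and Fano's inequality. As $h$ is concave, an alteration with
probability $p$ on average over $\mu$ and $\xi$ changes
$P^{-1}\sum_\mu S(\sT^\mu|\sigma^\mu)$ by at most $h(p)$ in mean absolute value.

\emph{Bessel's inequality.} The $\xi_n^\mu$ are orthonormal functions of $\xi_n$.
Hence, for any square-integrable variable $z_n$ and any value $y$ of $Y$,
\begin{equation}
  \label{s:bessel}
  \sum_\mu\E[z_n\xi_n^\mu|y]^2\le\E\big[\E[z_n|\xi_n,y]^2\,\big|\,y\big]\le\E[z_n^2|y].
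\end{equation}
If the pairs $(\xi_n,z_n)$ are independent given $y$, we can separate variance
and squared mean and apply the Cauchy--Schwarz inequality to the latter. This
yields
\begin{equation}
  \label{s:second}
  \frac1P\sum_\mu\E\Big[\Big(\sum_nz_n\xi_n^\mu\Big)^2\Big|\,y\Big]
  \le\Big(1+\frac NP\Big)\sum_n\E[z_n^2|y].
\end{equation}

\emph{Esseen's inequality}~\cite{esseen}. There is an absolute constant $C_0$
such that, for independent real variables $X_n$ with independent copies $X_n'$,
\begin{equation}
  \label{s:esseen}
  \sup_z\Pr\Big(z\le\sum_nX_n\le z+1\Big)
  \le C_0\Big(\sum_n\E\min\{(X_n-X_n')^2,1\}\Big)^{-1/2}.
\end{equation}

\emph{Lindeberg's estimate.} Let $V$ be a sum of independent vectors in
$\mathbb R$ or $\mathbb R^2$, each of length at most $\beta$, and let $\Omega$ be
its covariance. Let $V_0$ be Gaussian with the same mean and with covariance
$\Omega_0$. Then
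\begin{equation}
  \label{s:lindeberg}
  |\E F(V)-\E F(V_0)|\le C_F\big(\beta\operatorname{tr}\Omega+\|\Omega-\Omega_0\|\big),
\end{equation}
where $C_F$ depends only on bounds for the second and third derivatives of $F$.
This is the usual term-by-term replacement, followed by interpolation between two
Gaussians.

\subsection{A single readout}

We first show that $g$ is increasing and concave with $g'(0)=1/\pi$. We also show
that
\begin{equation}
  \label{s:channel}
  I\big(\sT:\sgn(\theta+B+Z)\big)\le g(\E B^2)
\end{equation}
for any constant $\theta$, any unbiased sign $\sT$ and any real variable $B$,
provided that $Z$ is standard normal and independent of $(\sT,B)$. The concavity
of $g$ is known~\cite{singh}, and so is the extremal role of the symmetric
channel used below~\cite{extremes}. We include the short proofs.

Let $\phi=\Phi'$ and $F(z)=\phi(z)^2/[\Phi(z)\Phi(-z)]$. From
$\Phi(-z)/\phi(z)=\int_0^\infty e^{-zx-x^2/2}dx$ we get
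\begin{equation}
  1/F(z)=\int_0^\infty\!\!\int_0^\infty\cosh[z(x-x')]\,e^{-(x^2+x'^2)/2}\,dx\,dx' .
\end{equation}
Thus $F$ is even and decreases with $|z|$. For $z>0$, define $u$ by
$\tanh u=2\Phi(z)-1$. Then
\begin{equation}
  g'(z^2)=\frac{\phi(z)u}{z}
  =\sqrt{F(z)}\cdot\frac{u}{2\sinh u}\cdot\frac{2\Phi(z)-1}{z}.
\end{equation}
All three factors are positive and decreasing, and their product tends to $1/\pi$
as $z\to0$. This proves the claims about $g$.

Define $\tilde h$ on $[0,1]$ by $\tilde h\big(2\sqrt{p(1-p)}\big)=h(p)$. At the
argument $1/\cosh u$ its derivative is $u/\sinh u$, so $\tilde h$ is increasing
and convex. Suppose first that $B$ equals a constant $B_\pm$ when $\sT=\pm1$.
Call the output $\sigma$ and put $p_\pm=\Phi(\theta+B_\pm)$. Jensen's inequality,
applied to the posterior law of $\sT$, gives
\begin{equation}
  S(\sT|\sigma)\ge\tilde h\Big(\sqrt{p_+p_-}+\sqrt{(1-p_+)(1-p_-)}\Big)
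  =\tilde h\Big(\cos\int_{\theta+B_-}^{\theta+B_+}\tfrac12\sqrt{F(z)}\,dz\Big),
\end{equation}
because $\frac12\sqrt F$ is the derivative of $\arcsin\sqrt\Phi$. The modulus of
the integral is at most $\pi/2$. For a given length of the interval, it is
largest when the interval is centred at zero. Hence
$S(\sT|\sigma)\ge h(\Phi(|B_+-B_-|/2))$, that is, $I\le g((B_+-B_-)^2/4)$.

In general, draw $B_\pm$ independently from the laws of $B$ given $\sT=\pm1$. The
channel is a mixture of those just considered, and mutual information is convex
in the channel. So
$I\le\E g((B_+-B_-)^2/4)\le g(\E(B_+^2+B_-^2)/2)$, which is~\eqref{s:channel}.

\subsection{Rescaling the weights}

Let $N>K$. For each $y$, the sum $\sum_n\E[\min\{w_n^2/r^2,1\}|y]$ decreases from
$N$ to $0$ as $r$ runs over $(0,\infty)$. Halving $r$ multiplies it by at most
$4$. Let $r(y)$ be the largest integer power of two at which the sum is at least
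$K$, and put $x_n=w_n/r(Y)$. Then, for every $y$,
\begin{equation}
  \label{s:norm}
  K\le\sum_n\E[\min\{x_n^2,1\}|y]\le4K,\qquad
  \sum_n\Pr(|x_n|>\beta\,|\,y)\le4K/\beta^2\quad(0<\beta\le1).
\end{equation}
The predicted label is the sign of $\sum_nx_n\xi_n^\mu+\sqrt N\Lambda^\mu/r(Y)$.
We make two changes to this expression.

First, we add an independent standard normal variable $Z^\mu$. To bound the
effect, fix $y$ and let $\chi$ denote clipping to $[-1,1]$. By~\eqref{s:bessel},
at most one index $\mu$ has
$\sum_n\E[\chi(x_n)\xi_n^\mu|y]^2>\frac12\sum_n\E[\chi(x_n)^2|y]$. For every
other index, the variables $X_n=x_n\xi_n^\mu$ satisfy
$\sum_n\Var[\chi(X_n)|y]\ge K/2$. Since
$[\chi(X)-\chi(X')]^2\le4\min\{(X-X')^2,1\}$, the right-hand side
of~\eqref{s:esseen} is at most $2C_0/\sqrt K$. The sign can change only if
$\sum_nX_n$ falls in an interval of length $2|Z^\mu|$ that is fixed by $y$,
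$\Lambda$ and $Z^\mu$. As $\E(2|Z^\mu|+1)\le3$, this has probability at most
$6C_0/\sqrt K+1/P$ on average over $\mu$.

Second, we delete the weights of intermediate size. Let
$\varepsilon_j=N^{-3^{-j}/12}$ for $1\le j\le\ln\ln\ln N$. These numbers tend to
zero uniformly, and the intervals $(\varepsilon_j^3,\varepsilon_j]$ are disjoint.
By~\eqref{s:norm}, one of them, which we call $\varepsilon$, satisfies
\begin{equation}
  \varepsilon\to0,\qquad\varepsilon^{-6}\le\sqrt N,\qquad
  \sum_n\E\big[x_n^2\one\{\varepsilon^3<|x_n|\le\varepsilon\}\big]\to0 .
\end{equation}
By~\eqref{s:second} and the bounded density of $Z^\mu$, deleting the terms with
$\varepsilon^3<|x_n|\le\varepsilon$ changes a label with average probability
$o(1)$.

We are left with the readout
\begin{equation}
  \label{s:smooth}
  \sigma^\mu=\sgn\Big(\theta^\mu+\sum_n\hat x_n\xi_n^\mu+Z^\mu\Big),\qquad
  \hat x_n\equiv x_n\one\{|x_n|\le\varepsilon^3\},\qquad
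  \theta^\mu\equiv\sum_{n\in\mathcal L}x_n\xi_n^\mu+\frac{\sqrt N\Lambda^\mu}{r(Y)},
\end{equation}
where $\mathcal L=\{n:|x_n|>\varepsilon\}$. For large $K$, its information per
sample $\cI'$ obeys
\begin{equation}
  \label{s:smootherror}
  \E|\cI-\cI'|\le h(6C_0/\sqrt K)+o(1).
\end{equation}
The quantities $\cJ$ and $\cD$ always refer to the original weights.

\subsection{Conditioning on a few features of the teaching signal}

Define
\begin{equation}
  a_n(y,\xi_n)=\E[\hat x_n|\xi_n,y],\qquad v(y)=\sum_n\E[\hat x_n^2|y],\qquad
  b(y)=\sum_n\E[\hat x_n\xi_n|y]\in\mathbb R^P .
\end{equation}
We view $a(y)=(a_n(y,\cdot))_n$ as a vector in the space with inner product
$\langle a,a'\rangle=\sum_n\E_{\xi_n}[a_na_n']$. By~\eqref{s:bessel}
and~\eqref{s:norm}, $|b|^2/N\le\|a\|^2\le v\le4K$. Let $\tilde b$ be obtained by
clipping each component of $b$ to $[-N^{1/4},N^{1/4}]$. The feature vector
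\begin{equation}
  \Gamma(y)=\big(a,\ \tilde b/\sqrt N,\ v,\ |\tilde b|^2/N\big)
\end{equation}
has norm $O(1)$.

We now partition the values of $Y$ so that $\Gamma$ has small variance in every
direction. This is a form of the pinning, or correlation rounding,
argument~\cite{pinning}. Call a value of $r(Y)$ \emph{rare} if its probability is
below $1/N$. Start with one cell for each value that is not rare, and one cell
for all rare values together. Put $\lambda=1/\ln N$. Call a cell \emph{flat} if
the conditional variance of $\langle\Gamma,e\rangle$ is at most $\lambda$ for
every unit vector $e$.

While the cells that are not flat have total probability above $\lambda$, choose
a violating direction $e$ in each of them. Split that cell according to the value
of $\lfloor\langle\Gamma,e\rangle/\sqrt\lambda\rfloor$. The variance along $e$
drops to at most $\lambda/4$, and the mean conditional variance in the orthogonal
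directions does not increase. Each round therefore lowers the mean total
conditional variance of $\Gamma$ by at least $3\lambda^2/4$. The process ends
after $O(\lambda^{-2})$ rounds, each of which multiplies the number of cells by
$O(\lambda^{-1/2})$. There are thus at most $\exp[O(\ln^3N)]$ cells.

Let $\pi_u$ be the probability of cell $u$, which does not depend on $\xi$. Call
the cell \emph{good} if it is flat and $\pi_u\ge e^{-\sqrt N}$. Good cells have
total probability $1-o(1)$. Let $\cJ_u$, $\cD_u$ and
$\cI_u\equiv\ln2-P^{-1}\sum_\mu S(\sT^\mu|\sigma^\mu)$ be computed conditionally
on $Y\in u$, with the readout~\eqref{s:smooth}. The cell is a function of $Y$,
and conditioning reduces entropy. Hence
\begin{equation}
  \label{s:cells}
  \cI'\le\sum_u\pi_u\cI_u,\qquad\cJ\ge\sum_u\pi_u\cJ_u,\qquad\cD=\sum_u\pi_u\cD_u .
\end{equation}

From here to the end of section~\ref{s:transport}, we fix an arbitrary sequence
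of good cells, one for each $N$, and \emph{condition everything on the cell}. As
the sequence is arbitrary, all errors are uniform over good cells. Put
\begin{equation}
  \bar a=\E a(Y),\qquad\rho_n=\hat x_n-\bar a_n(\xi_n),\qquad
  m=b-\E b,\qquad d=\tilde b-\E\tilde b ,
\end{equation}
where $\bar a$ is averaged over $Y$ only. Note that
$|\rho_n|\le2\varepsilon^3$ and $m(y)=\sum_n\E[\rho_n\xi_n|y]$. The noise level
and the signal strength of the cell are
\begin{equation}
  s^2\equiv1+\sum_n\E\rho_n^2=1+\E v-\|\bar a\|^2,\qquad
  q_u\equiv\frac{\E|d|^2}{Ns^2}.
\end{equation}
Clipping is increasing and $1$-Lipschitz. Writing
$\Cov(X,W)=\frac12\E(X-X')(W-W')$ with an independent copy $(X',W')$, we see that
\begin{equation}
  \label{s:clip}
  \E|d|^2\le\E[m\cdot d]\le\E|m|^2 .
\end{equation}
By~\eqref{s:bessel}, $|m|^2\le N\|a-\bar a\|^2$. Therefore
\begin{equation}
  \label{s:qbound}
  q_u\le\frac{\E\|a\|^2-\|\bar a\|^2}{1+\E v-\|\bar a\|^2}
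  \le\frac{\E\|a\|^2}{1+\E v}\le\frac{4K}{1+4K}.
\end{equation}

Let $Y'$ be an independent copy of $Y$ in the cell. By flatness, the five
variables
\begin{equation}
  \label{s:flat}
  v-\E v,\quad\sum_n\E[\rho_n^2|Y]-(s^2-1),\quad\frac{|d|^2}N-q_us^2,\quad
  \langle a(Y)-\bar a,a(Y')-\bar a\rangle,\quad\frac{d(Y)\cdot d(Y')}N
\end{equation}
have mean square $O(\lambda)$. Indeed, for fixed $Y'$, each of them equals
$\langle\Gamma(Y)-\E\Gamma,e\rangle$ for a vector $e$ of norm $O(1)$.

\subsection{Gaussian noise for typical samples}

Split the sum in~\eqref{s:smooth} into $H^\mu=\sum_n\bar a_n(\xi_n)\xi_n^\mu$,
which depends only on $\xi$, and $R^\mu=\sum_n\rho_n\xi_n^\mu$. We show that
$\cI_u$ changes negligibly if~\eqref{s:smooth} is replaced by
\begin{equation}
  \label{s:surrogate}
  \sigma^\mu=\sgn\big(\theta^\mu+H^\mu+m_\mu(Y)+sZ^\mu\big).
\end{equation}
For a sign $\tau$ and a real number $z$, let
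\begin{equation}
  \Psi^\mu_z=\one\{\sT^\mu=\tau\}
  \Big[\Phi(z+\theta^\mu+R^\mu)-\Phi\Big(\frac{z+\theta^\mu+m_\mu}{s}\Big)\Big].
\end{equation}
We claim that
\begin{equation}
  \label{s:replica}
  \frac1P\sum_\mu\E\big[\E[\Psi_z^\mu|\xi]^2\big]\to0 .
\end{equation}
The summand equals $\E[\Psi_z^\mu\Psi_z'^\mu]$, where the prime marks a second
replica that has the same $\xi$ and is otherwise independent. Condition on
$Y,Y',\Lambda,\Lambda'$. The triples $(\xi_n,x_n,x_n')$ are then independent, and
$(R^\mu,R'^\mu)=\sum_nV_n$ with $V_n=\xi_n^\mu(\rho_n,\rho_n')$ of length
$O(\varepsilon^3)$.

We first decouple this sum from $(\theta^\mu,\theta'^\mu)$. Let $E_n$ be the
event $n\in\mathcal L\cup\mathcal L'$. Off $E_n$, put $V_n^*=V_n$. On $E_n$, draw
$V_n^*$ afresh from the law of $V_n$ given the complement of $E_n$, or put
$V_n^*=0$ if that complement is null. The contribution of site $n$ to
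$(\theta^\mu,\theta'^\mu)$ vanishes off $E_n$, so it is independent of $V_n^*$.
Hence $\sum_nV_n^*$ is independent of $(\theta^\mu,\theta'^\mu)$. Moreover,
\eqref{s:norm} gives
\begin{equation}
  \E\Big|\sum_n(V_n-V_n^*)\Big|=O(\varepsilon^3)\sum_n\Pr(E_n)=O(\varepsilon).
\end{equation}
As a function of $(R^\mu,R'^\mu)$, the product $\Psi_z^\mu\Psi_z'^\mu$ has
uniformly bounded derivatives up to third order. We pass from $\sum_nV_n$ to
$\sum_nV_n^*$, then to an independent copy of $\sum_nV_n^*$, and finally to an
independent copy of $\sum_nV_n$. The total error is $O(\varepsilon)$.

The conditional mean of $(R^\mu,R'^\mu)$ is $(m_\mu(Y),m_\mu(Y'))$, and
\begin{align}
  \Var R^\mu&=\sum_n\E[\rho_n^2|Y]-\sum_n\E[\rho_n\xi_n^\mu|Y]^2,\\
  \Cov(R^\mu,R'^\mu)&=\langle a(Y)-\bar a,a(Y')-\bar a\rangle
  -\sum_n\E[\rho_n\xi_n^\mu|Y]\,\E[\rho_n'\xi_n^\mu|Y'].
\end{align}
By~\eqref{s:bessel}, the absolute values of the subtracted terms sum over $\mu$
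to $O(1)$. Together with~\eqref{s:flat}, this shows that the covariance matrix is
$s^2-1$ times the identity, up to an error that is $o(1)$ on average over
$\mu,Y,Y'$. By~\eqref{s:lindeberg}, we may therefore replace $R^\mu$ and $R'^\mu$
by independent normal variables with variance $s^2-1$ and the same means. The
expectation of the product then vanishes, since
$\E\Phi(x+\sqrt{s^2-1}\,Z)=\Phi(x/s)$. This proves~\eqref{s:replica}.

The function $z\mapsto\E[\Psi_z^\mu|\xi]$ is $1$-Lipschitz and bounded by $1$.
By~\eqref{s:second}, $P^{-1}\sum_\mu\E(H^\mu)^2=O(1)$. Apply~\eqref{s:replica} on
a grid of spacing $1/M$ in $[-M,M]$, and let $M\to\infty$ after $N\to\infty$. It
follows that~\eqref{s:replica} remains true with $z=H^\mu(\xi)$. At this value,
$\E[\Psi_z^\mu|\xi]$ is the difference between the probabilities of
$\{\sT^\mu=\tau,\sigma^\mu=1\}$ under~\eqref{s:smooth} and~\eqref{s:surrogate}.
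The law of $\sT^\mu$ is the same in both cases. The assertion follows because
conditional entropy is uniformly continuous in the joint law of two signs.

\subsection{Information in the predicted labels}

Since $|b|^2\le4KN$, we have $b_\mu=\tilde b_\mu$ for all but $O(\sqrt N)$
indices. Whenever $b_\mu=\tilde b_\mu$, the argument of~\eqref{s:surrogate}
equals $T^\mu+d_\mu+sZ^\mu$, with the threshold
\begin{equation}
  T^\mu=\theta^\mu+H^\mu+\E\tilde b_\mu-\E b_\mu .
\end{equation}
Let $\hat T^\mu$ be $T^\mu$ clipped to $[-N,N]$ and rounded down to a multiple of
$1/N$. We have $|d_\mu|\le2N^{1/4}$ and $1\le s=O(1)$. Passing to
\begin{equation}
  \sigma^\mu=\sgn\big(\hat T^\mu+d_\mu(Y)+sZ^\mu\big)
\end{equation}
therefore changes a label with average probability $o(1)$.

The thresholds carry little information. In this paragraph, entropies are also
averaged over $\xi$. Given $\xi$, $\Lambda$ and $\mathcal L$, each $T^\mu$ is an
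affine function of the $k=|\mathcal L|+1$ numbers $(x_n)_{n\in\mathcal L}$ and
$1/r(Y)$. The vector $\hat T$ is determined by the signs of $M=P(2N^2+1)$ affine
functions of these numbers. Such functions on $\mathbb R^k$ have at most
$\sum_{i\le k}2^i\binom Mi\le(2M+1)^k$ sign patterns. In addition,
$S(\mathcal L)\le\ln(N+1)+\E|\mathcal L|\ln N$ and
$\E|\mathcal L|\le4K\varepsilon^{-2}$. Thus
$S(\hat T|\xi,\Lambda)=O(\varepsilon^{-2}\ln N)=o(N)$. In a good cell, the label
vector $\sT$ is independent of $(\xi,\Lambda)$ and takes each value with
probability at most $2^{-P}e^{\sqrt N}$. Hence
\begin{equation}
  \sum_\mu S(\sT^\mu|\hat T^\mu,\xi)\ge S(\sT|\hat T,\xi,\Lambda)
  \ge S(\sT)-S(\hat T|\xi,\Lambda)\ge P\ln2-o(N).
\end{equation}

By Pinsker's inequality, the bias of $\sT^\mu$ given $(\hat T^\mu,\xi)$ is $o(1)$
on average. Using fresh randomness, we can thus flip $\sT^\mu$ with average
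probability $o(1)$ so that the result $\tilde\sigma_{\mathrm T}^\mu$ is exactly
unbiased given $(\hat T^\mu,\xi)$. The variable $Z^\mu$ is independent of
$(\tilde\sigma_{\mathrm T}^\mu,\hat T^\mu,Y,\xi)$. For fixed $\xi$, we
apply~\eqref{s:channel} at each value of $\hat T^\mu$ and use the concavity of
$g$:
\begin{equation}
  \ln2-S(\tilde\sigma_{\mathrm T}^\mu|\sigma^\mu)
  \le I(\tilde\sigma_{\mathrm T}^\mu:\sigma^\mu|\hat T^\mu)
  \le g\big(\E d_\mu^2/s^2\big).
\end{equation}
The last step uses that $d(Y)$ is independent of $\xi$. The average of the
right-hand side over $\mu$ is at most $g(q_uN/P)$. Undoing the negligible
changes, we obtain
\begin{equation}
  \label{s:Iu}
  \cI_u\lesssim g(q_u/\alpha).
\end{equation}

\subsection{Information in the weights}

Suppose that $r(Y)$ is constant on the cell. We show that
\begin{equation}
  \label{s:Ju}
  \ell(q_u)\lesssim\cJ_u .
\end{equation}
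It suffices to treat subsequences along which $q_u$ and $\varsigma^2\equiv q_us^2$
converge. Since $\cJ_u\ge0$, we may assume that their limits are positive.

The signal that weight $n$ has to follow is $G_n=d(Y)\cdot\xi_n/\sqrt N$. For
typical fixed $\xi_n$ it is nearly normal, by the argument of Sudakov and of
Diaconis and Freedman~\cite{projections}. Indeed, let
$\varphi(k)=\E[e^{ikG_n}|\xi_n]$. From $|d_\mu|/\sqrt N\le2N^{-1/4}$,
$|d|^2=O(N)$ and~\eqref{s:flat}, we find
\begin{equation}
  \E\varphi(k)=\E\prod_\mu\cos\frac{kd_\mu}{\sqrt N}=e^{-k^2\varsigma^2/2}+o(1),\qquad
  \E|\varphi(k)|^2=\E\prod_\mu\cos\frac{k(d_\mu-d_\mu')}{\sqrt N}=e^{-k^2\varsigma^2}+o(1).
\end{equation}
So $\varphi(k)-e^{-k^2\varsigma^2/2}\to0$ in probability for each $k$. Also,
$\E G_n^4\le3\E|d|^4/N^2=O(1)$. The laws with fourth moment at most a given
constant form a $W_2$-compact set. On this set, convergence of the characteristic
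functions at rational $k$ is equivalent to convergence in $W_2$. Hence the
squared distance between the law of $G_n$ given $\xi_n$ and
$\mathcal N(0,\varsigma^2)$ tends to zero in probability. By the fourth-moment
bound it also does so in mean, and this mean is the same for all $n$. From $G_n$,
$\xi_n$ and fresh randomness we can therefore build a variable $G_n^*$ that has
law $\mathcal N(0,\varsigma^2)$ for every $\xi$ and satisfies
$\E(G_n-G_n^*)^2=o(1)$.

For fixed $\xi$, the variable $\rho_n$ is a function of $w_n$, because $r$ is
constant. Data processing, the Gaussian rate-distortion bound and Jensen's
inequality give
\begin{equation}
  \label{s:rd}
  \cJ_u\ge\frac1N\sum_nI(\rho_n:G_n^*)\ge\frac12\ln\frac{\varsigma^2}{\Delta(\xi)},\qquad
  \Delta(\xi)\equiv\frac1N\sum_n\E\big[(G_n^*-q_u\sqrt N\rho_n)^2\big|\xi\big].
\end{equation}
Expand the square. By the Cauchy--Schwarz inequality, replacing $G_n^*$ by $G_n$
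in the cross term causes a negligible error. Up to this error,
\begin{equation}
  \Delta(\xi)=\varsigma^2-2q_u\sum_n\frac{\E[\rho_nG_n|\xi_n]}{\sqrt N}
  +q_u^2\sum_n\E[\rho_n^2|\xi_n].
\end{equation}
Each sum has independent terms and variance $O(\varepsilon^6)$, since
$|\rho_n|\le2\varepsilon^3$. The mean of the first sum is
$\E[m\cdot d]/N\ge\varsigma^2$ by~\eqref{s:clip}. The mean of the second is
$s^2-1\le\varsigma^2/q_u$. Hence $\Delta\lesssim(1-q_u)\varsigma^2$.
By~\eqref{s:qbound}, $q_u$ stays away from $1$, so~\eqref{s:rd}
implies~\eqref{s:Ju}.

\subsection{Distance travelled by the weights}
\label{s:transport}

Here $r(Y)$ need not be constant. Fix $(\xi,y)$ and couple each $w_n$ optimally
to a standard normal variable $w_n^0$. Put $A=\sum_na_n(y,\xi_n)^2$ and
$V=\sum_n\E[\hat x_n^2|\xi_n,y]$. As $w^0$ is centred,
$\E[\hat x\cdot w^0|\xi,y]\le\sqrt{N(V-A)}$. Minimising over $r$, we find
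\begin{equation}
  \E\big[|r\hat x-w^0|^2\big|\xi,y\big]\ge r^2V-2r\sqrt{N(V-A)}+N\ge\frac{NA}{1+V}.
\end{equation}
On the other hand,
$|r\hat x-w^0|^2\le|w-w^0|^2+\sum_n(w_n^0)^2\one\{|x_n|>\varepsilon^3\}$.
By~\eqref{s:norm} and the Cauchy--Schwarz inequality, the last sum has mean at
most $(12KN\varepsilon^{-6})^{1/2}=o(N)$.

Given $y$, both $A$ and $V$ are sums of independent terms in $[0,\varepsilon^6]$.
Their means are $\|a(y)\|^2$ and $v(y)$, and their variances are
$O(\varepsilon^6)$. Moreover, $v-\E v$ is negligible by~\eqref{s:flat}. Averaging
over $y$ and using~\eqref{s:qbound}, we conclude that
\begin{equation}
  \label{s:Du}
  q_u\le\frac{\E\|a\|^2}{1+\E v}\lesssim\cD_u .
\end{equation}

\subsection{Combining the cells}

We now drop the conditioning. Set $q_u=0$ for cells that are not good, and let
$\bar q=\sum_u\pi_uq_u$. From~\eqref{s:cells}, \eqref{s:Iu}, \eqref{s:Du} and the
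concavity of $g$, we have
\begin{equation}
  \label{s:two}
  \cI'\lesssim g(\bar q/\alpha),\qquad\bar q\lesssim\cD .
\end{equation}

To show that $\ell(\bar q)\lesssim\cJ$, we must deal with the rare scales,
which~\eqref{s:Ju} does not cover. Let $\mathcal W_n$ be the event that $r(Y)$ is
rare and $1/N\le|x_n|\le1$. It suffices to treat subsequences along which
$N^{-1}\sum_n\Pr(\mathcal W_n)$ has a limit $p$.

If $p=0$, the rare scales carry no signal. For every unit vector
$e\in\mathbb R^P$ we have $\E|e\cdot\xi_n|\le1$ and $\E(e\cdot\xi_n)^4\le3$. For
$y$ with a rare scale, H\"older's inequality applied to $e\cdot b(y)$ thus gives
\begin{equation}
  |b(y)|\le1+\sqrt{4K}\,\Big(3N\sum_n\Pr(\mathcal W_n|y)\Big)^{1/4}.
\end{equation}
Since $q_u\le\E[\,|b|^2\,|\,Y\in u]/N$, the cells with rare scales contribute
$o(1)$ to $\bar q$. Then \eqref{s:cells}, \eqref{s:Ju} and the convexity of
$\ell$ yield $\ell(\bar q)\lesssim\cJ$.

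If $p>0$, the rare scales are too expensive. A given value of $w_n$ is compatible
with $\mathcal W_n$ for at most $1+\log_2N$ scales. For fixed $\xi$, the event
$\mathcal W_n$ therefore has probability at most $(1+\log_2N)/N$ under the
product of the laws of $w_n$ and $Y$. Data processing for relative entropy gives
\begin{equation}
  I(w_n:Y)\ge\Pr(\mathcal W_n|\xi_n)\ln\frac N{1+\log_2N}-\ln2 .
\end{equation}
The variables $\Pr(\mathcal W_n|\xi_n)$ are independent and bounded, so their
average tends to $p$ in probability. Hence $\cJ\to\infty$ in probability. As
$\ell(\bar q)$ is bounded by~\eqref{s:qbound}, we again have
$\ell(\bar q)\lesssim\cJ$.

Now fix $\delta>0$ and put $q'=(\bar q-\delta)_+$. With probability tending to
one, both $\cJ\ge\ell(q')$ and $\cD\ge q'$. On this event, \eqref{eq:split} gives
$q_t(\cC)\ge q'$, whatever the value of $t$. Since $g$ is bounded, increasing and
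Lipschitz and $\delta$ is arbitrary, \eqref{s:two} implies
$\cI'\lesssim g(q_t(\cC)/\alpha)$. Finally, by~\eqref{s:smootherror},
\begin{equation}
  \limsup_{N\to\infty}\E\big[\cI-g(q_t(\cC)/\alpha)\big]_+\le h(6C_0/\sqrt K).
\end{equation}
The left-hand side does not depend on $K$. Letting $K\to\infty$
proves~\eqref{eq:main}.

\section{Hebbian learning attains the bound}
\label{s:hebb}

We use the protocol~\eqref{s:protocol} with $Y=\sT$ and the
targets~\eqref{eq:hebb}. For every $\xi$, the target $\bar w_n$ has mean zero and
variance $\nu^2q$ over the labels. So $w_n$ has variance $\nu^2$, and given the
labels it is normal with variance $\nu^2(1-q)$. The normal law maximises entropy
at fixed variance, and hence $I(w_n:Y)\le\ell(q)$. Equations~\eqref{s:balance}
and~\eqref{s:gausscost} then give~\eqref{eq:hebbcost}.

The activation satisfies
\begin{equation}
  \frac{\sT^\mu\mathcal A^\mu}\nu=\sqrt{\frac{qN}P}
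  +\sqrt{\frac q{NP}}\sum_n\sum_{\mu'\ne\mu}\sT^\mu\sT^{\mu'}\xi_n^\mu\xi_n^{\mu'}
  +\sqrt{1-q}\,Z ,
\end{equation}
with an independent standard normal $Z$. When $\xi$ is averaged over, the double
sum consists of $N(P-1)$ independent unbiased signs. The right-hand side
therefore converges in law to $\mathcal N(\sqrt{q/\alpha},1)$. The mean
probability $p_{\mathrm C}$ of a correct prediction tends to
\begin{equation}
  \Phi\big(\sqrt{q/\alpha}\big)\quad\text{(noiseless)},\qquad
  \E\,\frac1{1+e^{-\nu(\sqrt{q/\alpha}+Z)}}\quad\text{(thermal)}.
\end{equation}
By the inequalities of Fano and Jensen, $\E\cI\ge\ln2-h(p_{\mathrm C})$.

For the noiseless readout with $\nu=\sqrt{1-q}$, we thus have
$\liminf\E\cI\ge g(q/\alpha)$ and $q_t(\cC)\le q$. Combined
with~\eqref{eq:main}, this shows that $\cI\to g(q/\alpha)$ and
$\cC\to\ell(q)+q/t$ in probability. For the thermal readout, take $\nu=t^{1/4}$
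and let $t\to\infty$ after $N\to\infty$. Then
$p_{\mathrm C}\to\Phi(\sqrt{q/\alpha})$ by dominated convergence, while the
right-hand side of~\eqref{eq:hebbcost} tends to $\ell(q)$. Finally,
\begin{equation}
  \lim_{q\to0}\frac{\alpha\,g(q/\alpha)}{\ell(q)+q/t}=\frac2\pi\,\frac t{t+2},
\end{equation}
which proves that the constant in~\eqref{eq:linear} is optimal.

\section{A non-local rule with efficiency close to one}
\label{s:nonlocal}

We select one synapse from each of many blocks, as in the greedy encoder for
sparse regression codes~\cite{sparc}. To adapt this encoder to a sign readout, we
steer it with a solution of the heat equation, in the spirit of incremental
algorithms for spin glasses~\cite{iamp}.

\subsection{Construction}

Fix $\vartheta\in(0,\pi/2)$, $\delta\in(0,1)$ and a large integer $B$. Form
$k=\lfloor N/B\rfloor$ disjoint blocks of $B$ synapses, and put
\begin{equation}
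  \tau_j=\sin(j\vartheta/k),\qquad\gamma_j=\sqrt{\tau_j-\tau_{j-1}},\qquad
  \psi(\tau,x)=2\Phi\big(x/\sqrt{1-\tau}\big)-1 .
\end{equation}
The function $\psi$ solves $\partial_\tau\psi+\frac12\partial_x^2\psi=0$, and
each of its derivatives is bounded for $\tau\le\sin\vartheta$. Start from
$X_0^\mu=0$. In step $j=1,\dots,k$, let
$e_j^\mu=\partial_x\psi(\tau_{j-1},X_{j-1}^\mu)$. Choose the index $n_j$ in block
$j$ that maximises the score $\sum_\mu e_j^\mu\sT^\mu\xi_n^\mu$, and set
\begin{equation}
  X_j^\mu=X_{j-1}^\mu+\gamma_j\sT^\mu\xi_{n_j}^\mu .
\end{equation}
For $\nu\ge1$, run the protocol~\eqref{s:protocol} with
$\bar w_{n_j}=\nu\sqrt N\gamma_j$, with $\bar w_n=0$ for all other synapses, and
with $\kappa=\nu\sqrt{1-\tau_k}$.

\subsection{Cost}

Fix $\xi$. A weight depends on the labels only through whether it is selected.
The selection probabilities in a block sum to one, so the terms $I(w_n:\sT)$ of a
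block add up to at most $Bh(1/B)\le1+\ln B$. Since
$\sum_n\bar w_n^2\le N\nu^2$, equations~\eqref{s:balance}
and~\eqref{s:gausscost} give
\begin{equation}
  \label{s:nlcost}
  \cC\le c\equiv\frac{1+\ln B}B+\frac{2\nu^2}t .
\end{equation}

\subsection{Information}

Consider first a deterministic sequence $(n_1,\dots,n_k)$. The paths $X^\mu$ are
then independent random walks. By~\eqref{s:lindeberg} and a Gaussian integral,
\begin{equation}
  \E(e_j^\mu)^2=\frac2{\pi\sqrt{1-\tau_{j-1}^2}}+O(k^{-1/2}),\qquad\text{while}\qquad
  \gamma_j^2=\frac\vartheta k\sqrt{1-\tau_{j-1}^2}+O(k^{-2}).
\end{equation}
By Hoeffding's inequality, for large $N$ the bound
\begin{equation}
  \label{s:steps}
  \gamma_j^2|e_j|^2\ge(1-\delta)\frac{2\vartheta P}{\pi k}
\end{equation}
fails with probability at most $e^{-c_1P}$, where $c_1>0$ depends only on
$\vartheta$ and $\delta$. There are $kB^k\le Ne^{N(\ln B)/B}$ choices of $j$ and
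of the sequence. If $(\ln B)/B<c_1\alpha$, then with probability tending to
one~\eqref{s:steps} holds for all of them, and in particular for the greedy
sequence.

Now condition on the labels and on the first $j-1$ blocks, which determine $e_j$.
The $B$ scores in block $j$ are independent and centred, so their expected
maximum is non-negative. If~\eqref{s:steps} holds, the coefficients $e_j^\mu$ are
bounded and $|e_j|^2$ is of order $P$. The scores divided by $|e_j|$ then have
unit variance and obey the central limit theorem uniformly. The expected maximal
score is thus $|e_j|(M_B+o(1))$, where $M_B$ is the expected maximum of $B$
independent standard normal variables.

Taylor's formula and the heat equation give
\begin{equation}
  \psi(\tau_j,X_j^\mu)-\psi(\tau_{j-1},X_{j-1}^\mu)
  =\gamma_je_j^\mu\sT^\mu\xi_{n_j}^\mu+O(k^{-3/2}).
\end{equation}
We sum over $j$ and $\mu$ and use $\psi(0,0)=0$ and $k/P\to1/(\alpha B)$. This
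yields
\begin{equation}
  \liminf_{N\to\infty}\frac1P\sum_\mu\E\psi(\tau_k,X_k^\mu)
  \ge m_0\equiv M_B\sqrt{\frac{2(1-\delta)\vartheta}{\pi\alpha B}} .
\end{equation}
The final activations satisfy
$\sT^\mu\mathcal A^\mu/\nu=X_k^\mu+\sqrt{1-\tau_k}\,Z$. For the thermal readout,
it follows that $\E[\sT^\mu\sigma^\mu]=\E\psi(\tau_k,X_k^\mu)+O(1/\nu)$, with a
constant that depends only on $\vartheta$. By the inequalities of Fano and
Pinsker, $I(\sT^\mu:\sigma^\mu)\ge\frac12\E[\sT^\mu\sigma^\mu|\xi]^2$. For large
$\nu$, Jensen's inequality now gives
\begin{equation}
  \label{s:nlinfo}
  \liminf_{N\to\infty}\frac PN\,\E\cI\ge\frac\alpha2\big[m_0-O(1/\nu)\big]^2 .
\end{equation}

Choose $\nu$ large, and then $t$ large. The ratio of~\eqref{s:nlinfo}
to~\eqref{s:nlcost} comes arbitrarily close to
\begin{equation}
  (1-\delta)\,\frac{2\vartheta}\pi\,\frac{M_B^2}{2(1+\ln B)} .
\end{equation}
Since $M_B^2/(2\ln B)\to1$, this exceeds any $\eta_0<1$ if we first take $\delta$
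small and $\vartheta$ close to $\pi/2$, and then $B$ large. This
proves~\eqref{eq:nonlocal}.

\end{document}
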